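# The Cube-Root Loss of Optimal Resource Allocation under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator with $k$ identical resources reveals the presence of a client through its answers to the others. Chen et al. (ACSAC 2023) showed that noisy lotteries can hide this presence with pure differential privacy (DP). How many resources must remain idle was left open.

We answer this question for all allocators that never exceed their capacity. One explicit allocator is optimal at every load simultaneously. Our main theorem gives its performance to second order. Fix $\epsilon>0$ and suppose that at least $k/(1-e^{-\epsilon})$ clients exist. Given $k$ requests, the best $\epsilon$-DP allocator serves
$$U(\epsilon)\,k-c(\epsilon)\,k^{1/3}+o(k^{1/3})$$
of them in expectation. Both $U(\epsilon)<1$ and $c(\epsilon)>0$ are explicit, and the latter contains the first zero of the Airy function. Noisy lotteries whose noise is load-independent and is at least as likely to be zero as any given negative value have utilization at most $1-e^{-\epsilon}+O(1/k)$. Their limiting ceiling is below $U(\epsilon)$, by an unbounded factor as $\epsilon\to0$.

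## CCS CONCEPTS

• **Security and privacy → Privacy-preserving protocols**.

## KEYWORDS

Differential Privacy; Resource Allocation; Lower Bounds; Travelling Fronts

## 1 INTRODUCTION

Clients who compete for a resource learn about each other. An attacker who requests all $k$ channels of a messenger and receives only $k-1$ can conclude that somebody else is calling. A private allocator must therefore sometimes refuse a request that it could have served. We study how often it must do so.

**Existing Allocators.** The allocator of Angel, Kannan and Ratliff (AKR) [1] runs a lottery over real and dummy requests and satisfies $(\epsilon,\delta)$-DP. Chen et al. [2] analyze only what the attacker observes and obtain pure DP from four noise distributions. They tune these distributions by simulation, without a bound on what other allocators could achieve.

**Our Solution.** We optimize over all allocators. The optimum, which we call DOM, is given by a recursion in the number of requests. This recursion is a discrete reaction–diffusion equation, and the number of served requests is the position of its front. The front's path gives the linear term of the utilization. Its curvature causes a further loss of order $k^{1/3}$.

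**Contributions.**

- For all $k$, $\epsilon$ and $\delta$, we construct an allocator that is optimal at every load (Theorem 1).
- For fixed $\epsilon$, $\delta=0$ and a large enough population, we determine its first two asymptotic terms on an explicit interval of loads containing $k$ (Theorem 2). This is our main result.
- We bound the utilization of the noise families recommended in [2] (Theorem 3).
- For Poisson arrivals and pure DP, we find the best long-run throughput when requests may wait (Theorem 4).

## 2 BACKGROUND

### 2.1 Problem Definition

**Parties and Procedure.** There are $k$ identical resources and a population of $N\ge k$ clients, where $N=\infty$ is allowed. A finite set $D$ of clients requests one resource each. The allocator serves a random set $\mathcal M(D)\subseteq D$, and $|\mathcal M(D)|\le k$ must hold with probability one. Its *utilization* is $\mathbb E|\mathcal M(D)|/k$.

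**Adversary Model.** The attacker controls every requester except one victim $v$ and sees which of its own requests are served.

| Notation | Description |
|---|---|
| $k,\ N$ | Number of resources, population size |
| $n,\ x=n/k$ | Number of requests, load |
| $Y_n$ | Number of requests that DOM serves |
| $S_n(y)$ | $\Pr[Y_n\ge y]$ |
| $f(x),\ H(x)$ | First- and second-order coefficients |

**Table 1: Notation.**

### 2.2 Differential Privacy of the Attacker's View

**Definition 1** ([4, 10]). An allocator is *$(\epsilon,\delta)$-DP* if the following holds for all $D$ and $v\notin D$. The laws $P$ of $\mathcal M(D)$ and $Q$ of $\mathcal M(D\cup\{v\})\setminus\{v\}$ satisfy
$$P(E)\le e^\epsilon Q(E)+\delta\quad\text{and}\quad Q(E)\le e^\epsilon P(E)+\delta$$
for every event $E$. The case $\delta=0$ is called *$\epsilon$-DP*, or pure DP.

### 2.3 Noisy Allocation in Chen et al.

A *noisy lottery* draws an integer $d$ from a law $\pi$ that does not depend on $n$. If $d\ge0$, it adds $d$ dummy requests. If $d<0$, it discards $\min(n,-d)$ random requests. It then serves as many remaining requests as possible, chosen uniformly. The mechanisms CST, UNI, GEO and DGEO of [2] use constant, uniform, geometric and two-sided geometric laws.

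Chen et al. evaluate these mechanisms against $m=k$ attacker requests. Under Definition 1, other values of $m$ also matter. For CST with $d=k=10$, their Equation 10 shows that the victim multiplies the probability that the attacker gets nothing by $11(m+1)/(m+11)$. This factor is $121/21$ at $m=10$ and increases to $11$. We therefore require privacy for every $m$. Our impossibility results at load $n$ use only attackers with $m\ge n$.

## 3 MODELING OPTIMAL ALLOCATION

### 3.1 The Dominant Allocator (DOM)

Suppose $n+1$ clients send requests and the number served has tail function $S$. Hide one uniformly chosen client. The number served among the other $n$ has tail function
$$(\mathcal T_nS)(y)=\Bigl(1-\frac y{n+1}\Bigr)S(y)+\frac y{n+1}\,S(y+1).\tag{1}$$
Privacy allows an event of probability $s$ to have probability at most
$$\psi(s)=\min\{1,\ e^\epsilon s+\delta,\ 1-e^{-\epsilon}(1-s-\delta)\}$$
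on a neighboring input. This map is known from [3, 7].

For finite $N$, let $S_N(y)=\mathbf 1[y\le k]$. For $n=N-1,\dots,0$, set
$$S_n(y)=\psi\bigl((\mathcal T_nS_{n+1})(y)\bigr),\qquad 1\le y\le\min(n,k),\tag{2}$$
with $S_n(y)=1$ for $y\le0$ and $S_n(y)=0$ for $y>\min(n,k)$. Each $S_n$ is a tail function. The table takes $O(kN)$ arithmetic operations to compute.

We write $S_n^N$ when $N$ matters. Since $\psi$ and $\mathcal T_n$ preserve order, $S_n^N$ decreases in $N$. Its limit also satisfies (2) and defines $S_n^\infty$.

Given $n$ requests, **DOM** draws $Y_n$ with tail function $S_n$ and serves a uniform subset of that size.

**Theorem 1.** *DOM is $(\epsilon,\delta)$-DP. If $N$ is finite, $\mathcal M$ is any $(\epsilon,\delta)$-DP allocator, and $D$ is a uniform set of $n$ clients, then*
$$\Pr[|\mathcal M(D)|\ge y]\le S_n^N(y)\quad\text{for all }n,y.$$
*Consequently, for every $N\le\infty$ and every $n$, DOM maximizes the worst-case utilization over request sets of size $n$.*

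*Proof.* For privacy, fix $|D|=n$. With or without the victim, the served subset of $D$ is uniform given its size. It therefore suffices to compare the law $P$ with tail $S_n$ and the law $Q$ with tail $\mathcal T_nS_{n+1}$.

The tail values of $Q$ cut $[0,1]$ into intervals $I_y$ of length $Q(y)$. By (2), $P(y)$ is the increment of $\psi$ on $I_y$, plus $\psi(0)=\delta$ when $y=\min(n,k)$. The slope of $\psi$ is at most $e^\epsilon$, so $P(E)\le e^\epsilon Q(E)+\delta$. The slope is at least $e^{-\epsilon}$ on $[0,1-\delta]$, so $P(E)\ge e^{-\epsilon}(Q(E)-\delta)$.

For optimality, let $A_n(y)=\Pr[|\mathcal M(D)|\ge y]$, and choose $v$ uniformly outside $D$. Given $D\cup\{v\}$, the victim is a uniform member of this set. Hence $|\mathcal M(D\cup\{v\})\setminus\{v\}|$ has tail $\mathcal T_nA_{n+1}$.

Apply Definition 1 to the event that at least $y$ members of $D$ are served, and to its complement. Averaging over $D$ and $v$ gives $A_n\le\psi(\mathcal T_nA_{n+1})$. Since $A_N\le S_N$, downward induction gives $A_n\le S_n$. For an infinite population, restrict to $N$ clients and let $N\to\infty$. □

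### 3.2 Concentration

**Lemma 1.** *Let $\delta=0$ and $N=\infty$. Then $\mathbb EY_n$ is nondecreasing in $n$, and $\mathbb EY_n/n$ is nonincreasing. The median $\nu_n=\max\{y:S_n(y)\ge1/2\}$ satisfies*
$$\Pr[|Y_n-\nu_n|>j]\le e^{-\epsilon j},\qquad j=0,1,\dots$$

*Proof.* For a tail function $S$ we have $\mathcal T_nS\le\mathcal T_{n+1}S$. Downward induction gives $S_n^N\le S_{n+1}^{N+1}$, and so $S_n\le S_{n+1}$ in the limit. Since $\psi(s)\ge s$, we also have $\mathbb EY_n\ge\frac n{n+1}\mathbb EY_{n+1}$.

For $1\le y\le\min(n,k)$, Equation (2) now yields
$$S_n(y-1)\ge\psi(S_{n+1}(y))\ge\psi(S_n(y)).$$
If $S_n(y-1)<1/2$, this implies $S_n(y)\le e^{-\epsilon}S_n(y-1)$. If $S_n(y)\ge1/2$, it implies $1-S_n(y-1)\le e^{-\epsilon}(1-S_n(y))$. Iterate on both sides of $\nu_n$. □

## 4 UTILIZATION UNDER PURE DP

From now on, $\delta=0$ and $\epsilon>0$ is fixed.

### 4.1 The Optimal Allocator

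**First-order Term.** Put $\theta_*=1-e^{-\epsilon}$ and $x_+=1/\theta_*$. For $\theta\in[\theta_*,1)$, let $\phi(\theta)$ be the unique root in $[0,\theta)$ of
$$\phi\ln\frac\phi\theta+(1-\phi)\ln\frac{1-\phi}{1-\theta}=\epsilon.\tag{3}$$
Relative entropy is at most the $\chi^2$-divergence, so
$$\theta-\phi\ge\sqrt{\epsilon\,\theta(1-\theta)}.\tag{4}$$
Define $\theta(x)$ and $f(x)$ by
$$\int_{\theta_*}^{\theta(x)}\frac{dt}{t-\phi(t)}=\ln\frac{x_+}x,\qquad f(x)=x\,\theta(x).\tag{5}$$
The integral up to $1$ is finite by (4), and it exceeds $\int_{\theta_*}^1dt/t=\ln x_+$. Thus $\theta(x)$ reaches $1$ at a load $x_-\in(0,1)$. We extend $f$ by $f(x)=x$ for $x\le x_-$ and $f(x)=1$ for $x\ge x_+$.

**Second-order Term.** On $(x_-,x_+)$, regard $\theta$ and $\phi$ as functions of $x$, and set
$$\lambda=\ln\frac{\theta(1-\phi)}{\phi(1-\theta)},\qquad\sigma^2=\phi(1-\phi),\qquad\kappa=\frac{(\theta-\phi)^2}{x\lambda\theta(1-\theta)},\qquad b=x(\theta-\phi).$$
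Define
$$H(x)=b(x)\int_x^{x_+}\frac1{\lambda(t)\,b(t)}\left(\frac{\kappa(t)^2}{2\sigma(t)^2}\right)^{1/3}dt.\tag{6}$$
Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 2.** *Fix $\epsilon>0$ and let $k\to\infty$ with $kx_+\le N\le\infty$. Then $0<H<\infty$ on $(x_-,x_+)$, and*
$$\mathbb EY_n=k\,f(n/k)-a\,H(n/k)\,k^{1/3}+o(k^{1/3}),$$
*uniformly for $n/k$ in compact subsets of $(x_-,x_+)$.*

The proof is in Appendix A. By Theorem 1, no $\epsilon$-DP allocator can improve on this expansion. For $N=\infty$, Lemma 1 shows that $Y_n$ fluctuates by only $O(1)$, so the cube-root loss appears in typical rounds as well as in the mean.

**Intuition.** Where $S_n$ is small, (2) averages over one step of a random walk and multiplies by $e^\epsilon$. Suppose the walk steps up with probability $\theta$. Making it move at speed $\phi$ costs the relative entropy in (3), and the front moves at the speed for which cost and gain balance.

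The gain stops when $S_n$ is near one, so only walks that stay above the front count. The front is curved, which confines these walks to a strip of width about $k^{1/3}$. The cost of this confinement is the lowest eigenvalue of the Airy operator.

**Full Load.** Taking $n=k$ gives the constants in the abstract:
$$U(\epsilon)=\theta(1)\in(1-e^{-\epsilon},1),\qquad c(\epsilon)=aH(1).$$
By (4) and (5), $2\arcsin\sqrt{U(\epsilon)}\ge\sqrt\epsilon\,\ln x_+$. Hence $U(\epsilon)\ge\epsilon\ln^2(x_+)/\pi^2$, and $U(\epsilon)/(1-e^{-\epsilon})\to\infty$ as $\epsilon\to0$.

### 4.2 Noisy Lotteries

The next theorem covers CST, UNI with a nonnegative right endpoint, GEO with a nonnegative starting point, and DGEO with a nonnegative bias. Their parameters may depend on $k$ and $\epsilon$ in any way.

**Theorem 3.** *Let $k\ge2$ and $N\ge k+2$. Suppose a noisy lottery is $\epsilon$-DP and $\pi(d)\le\pi(0)$ for all $d<0$. Its utilization on $k$ requests is at most*
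$$\frac{k+1}{k-1}(1-e^{-\epsilon})+\frac{e^{2\epsilon}}k.$$

*Proof.* Fix $k$ clients. Let $F_j$ be the probability that all of them are served when $j$ further clients send requests. Privacy and symmetry give
$$\pi(0)\le F_0\le e^\epsilon F_1\le e^{2\epsilon}F_2\le e^{2\epsilon}\Big/\binom{k+2}2.$$
Negative noise therefore contributes at most $\pi(0)(k-1)/2\le e^{2\epsilon}/k$ to the utilization.

Let $\omega_d=1/\binom{k+d}k$. Then $F_0=\sum_{d\ge0}\pi(d)\omega_d>0$. Using $\pi(-1)\le\pi(0)$,
$$F_1=\frac{\pi(-1)}{k+1}+\sum_{d\ge0}\pi(d)\omega_d\frac{d+1}{k+d+1}\le\sum_{d\ge0}\pi(d)\omega_d\Bigl(1-\frac{k-1}{k+d+1}\Bigr).$$
The weight $\omega_d$ decreases in $d$, while the last factor increases. Chebyshev's association inequality gives
$$e^{-\epsilon}\le\frac{F_1}{F_0}\le1-\mathbb E\Bigl[\frac{k-1}{k+d+1}\,\Big|\,d\ge0\Bigr].$$
Given $d\ge0$, the utilization is $k/(k+d)\le(k+1)/(k+d+1)$. Adding the two contributions proves the bound. □

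## 5 EVALUATION

Table 2 uses the capacity $k=10$ from [2]. We evaluated (2) by hand in four-digit arithmetic. These values are illustrations, and no theorem depends on them.

| Utilization | $\epsilon=0.65$ | $\epsilon=1.7$ | $\epsilon=2.3$ |
|---|---|---|---|
| AKR ($\delta=10^{-6}$), as reported in [2] | 0.32 | 0.53 | 0.59 |
| Best mechanism reported in [2] | 0.50 | 0.82 | 0.98 |
| DOM ($n=10$, $N=\infty$) | 0.776 | 0.935 | 0.982 |

**Table 2: Utilization for $k=10$.** The second row uses empirical privacy at $m=k$. DOM satisfies Definition 1 for all $m$.

At this capacity, much can be gained for small $\epsilon$ and almost nothing at $\epsilon=2.3$.

The comparison with AKR reverses as $k$ grows. For fixed $\epsilon$ and $\delta>0$, AKR adds $O(1)$ dummies in expectation, so its utilization on $k$ requests is $1-O(1/k)$. In the setting of Theorem 2, it eventually exceeds the utilization that any $\epsilon$-DP allocator can guarantee.

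## 6 DISCUSSION

### 6.1 Waiting over Multiple Rounds

One might hope to recover the loss by letting refused clients wait. Consider a scheduler that serves at most $k$ requests per round and ignores client names. Call it $\epsilon$-DP if adding one request, in any round, changes the joint law of all other service times by a factor of at most $e^\epsilon$ in either direction.

**Theorem 4.** *Fix $k\ge1$ and $x>0$. Let the numbers of new requests per round be independent Poisson variables of mean $xk$. Every $\epsilon$-DP scheduler has long-run expected utilization at most $f(x)$. Schedulers that may drop requests can come arbitrarily close to $f(x)$, with bounded delay for the requests they serve.*

*Proof.* For $N=\infty$ and capacity $K\to\infty$, we have $\mathbb EY_n/K\to f(x)$ whenever $n/K\to x$. Theorem 2 gives this on $(x_-,x_+)$. The two monotonicity statements in Lemma 1 extend it to all $x>0$. By bounded convergence, it also holds when $n$ is Poisson with mean $xK$.

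Given a scheduler and a horizon $T$, assign $n$ clients independent uniform arrival rounds in $\{1,\dots,T\}$. Output those served by round $T$. This is a symmetric $\epsilon$-DP allocator of capacity $K=kT$, so it serves at most $\mathbb EY_n$ clients in expectation. Taking $n$ Poisson with mean $xK$ reproduces the arrival process and proves the upper bound.

Conversely, collect requests for $T$ rounds and run DOM with capacity $kT$. Give the selected requests distinct uniform slots in the next $T$ rounds, and drop the rest. Given which attacker requests were selected, their slots have the same law with or without the victim. Each request belongs to one batch, so the scheduler is $\epsilon$-DP. Let $T$ grow. □

The expected number of unserved requests thus grows linearly whenever $x>x_-$, however long clients are willing to wait.

This threshold is very small under strong privacy. For fixed $\theta$, Equation (3) gives $\theta-\phi\sim\sqrt{2\epsilon\theta(1-\theta)}$ as $\epsilon\to0$. Dominated convergence, justified by (4), yields
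$$\ln(1/x_-)\sim\frac{\pi}{\sqrt{2\epsilon}}.$$

### 6.2 Limitations

Theorem 2 is asymptotic at fixed $\epsilon$. It excludes the endpoints $x_\pm$, and we give no rate for its remainder. For small $k$, one should use (2) directly. The impossibility results need the capacity to hold with probability one. We do not treat requests of different sizes.

## 7 RELATED WORK

**Private Allocation.** Definition 1 is an instance of joint DP [10]. Hsu et al. [8] and Huang and Zhu [9] obtain nearly optimal welfare when supply is large. Their feasibility guarantees hold with high probability, so they do not conflict with Theorem 2. Yang et al. [14] bound worst-case competitive ratios for private online allocation and give asymptotically optimal algorithms, again with high-probability feasibility. To our knowledge, none of the published work determines the optimal utilization in the model of [1, 2].

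**Optimal Mechanisms.** Ghosh et al. [6] introduced universally optimal mechanisms for counting queries. Desfontaines et al. [3] iterate $\psi$ for partition selection. Gu et al. [7] construct a dominant neighboring distribution from cumulative probabilities, and our proof of Theorem 1 uses their idea. The additional ingredient here is the operator (1), which accounts for the hidden outcome and makes the recursion diffusive.

**Fronts in Varying Media.** Fang and Zeitouni [5] found cube-root delays for branching Brownian motion with changing variance. Maillard and Zeitouni [11], Mallein [12], and Nolen et al. [13] identified the Airy constant. Our comparison functions, an exponential times an Airy profile, follow that line of work. Those results concern media that vary in time. Recursion (2) varies in both variables and degenerates at $x_+$, so we prove the required estimates directly.

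## 8 CONCLUSION

For identical resources, a single allocator gives the best privacy-utility tradeoff at every load. Under pure DP with a large population, its loss at full load is a constant fraction of the capacity plus an explicit multiple of $k^{1/3}$, up to lower-order terms. For large $k$, the recommended noisy lotteries fall short of this optimum for every choice of their parameters.

## A PROOF OF THEOREM 2

We use the following standard facts [15]. The Airy function satisfies $\mathrm{Ai}''(t)=t\,\mathrm{Ai}(t)$, is positive on $(-a,\infty)$, and has $\mathrm{Ai}'(-a)>0$. It and each of its derivatives are $\exp(-\Omega(t^{3/2}))$ in absolute value as $t\to\infty$.

Fix $\bar x\in(x_-,x_+)$. All estimates below are uniform over the stated ranges of $x\ge\bar x$. Constants may depend on $\epsilon$, on $\bar x$, and on the fixed number $\alpha$ and function $g$ introduced later. We write $A\asymp B$ when $A/B$ lies between positive constants.

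### A.1 The Coefficients

Put
$$r=\frac{\theta-\phi}{x\theta(1-\theta)},\qquad\beta=\frac\kappa{\sigma^2},\qquad J=\Bigl(\frac{\kappa^2}{2\sigma^2}\Bigr)^{1/3}.$$
Equation (5) gives $\theta'=-(\theta-\phi)/x$. Differentiating (3) and the definitions, we obtain
$$f'=\phi,\qquad\phi'=-\kappa,\qquad\lambda'=\beta-r,\qquad\lambda b'=rb,\qquad rH-\lambda H'=J.\tag{7}$$
At fixed $x$, the concave function $\Lambda(p)=\ln(1-p+pe^{-\lambda})$ satisfies
$$\epsilon+\lambda\phi+\Lambda(\theta)=0,\qquad\Lambda'(\theta)=-rx.\tag{8}$$

On $[\bar x,x_+)$, each of $\theta$, $1-\theta$, $\theta-\phi$, $1-\phi$, $r$ and $b$ is of order one. Also, $\phi$ decreases to $0$ as $x\uparrow x_+$. Hence
$$\lambda\asymp\ln(e/\phi),\quad\kappa\asymp\lambda^{-1},\quad\sigma^2\asymp\phi,\quad\beta\asymp(\lambda\phi)^{-1},\quad J\asymp(\lambda^2\phi)^{-1/3}.$$
In particular, $\lambda$, $\beta$ and $J$ are bounded away from zero. Changing variables by $dx=-d\phi/\kappa$ gives
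$$x_+-x\asymp\phi\lambda,\qquad1-f\asymp\phi^2\lambda,\qquad H=O(\phi^{2/3}).\tag{9}$$
This proves that the integral in (6) converges.

Define a width and a rate by
$$w=\Bigl(\frac{k\sigma^2}{2\beta}\Bigr)^{1/3},\qquad\Delta=\frac{\sigma^2}{2w^2}=\frac{\beta w}k=Jk^{-2/3}.$$
Let $n_0=\lfloor kx_+-k^{0.6}\rfloor$. For $\bar x\le x\le n_0/k$ and large $k$, Equation (9) gives $\phi\ge k^{-0.41}$. On this range,
$$w^3\asymp k(1-f),\qquad k^{0.05}\le w=O(k^{1/3}),\qquad k^{-2/3}=O(\Delta),\qquad\Delta=o(\phi).\tag{10}$$

By (7), the logarithmic derivatives of $\lambda,\kappa,\sigma^2,\beta,w$ and $\Delta$ are $O(\beta)$, and $r'=O(1)$. Over an interval of length $1/k$, each of these functions therefore changes by a factor $1+O(\beta/k)$. Note that $\beta/k=\Delta/w=o(1)$.

### A.2 One Step of the Recursion

Fix $\alpha>0$ and $\tau\in\{0,1\}$. Define a trial front by
$$h=\alpha k^{1/3}H-\tau k^{1/4}b,\qquad M_n=kf(n/k)-h(n/k).$$
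By (7) and (10),
$$rh-\lambda h'=\alpha k\Delta,\qquad h=O(k^{1/3}),\qquad h'=O(k\Delta).\tag{11}$$
Write $\lambda_n$ and $w_n$ for the values at $n/k$. For a smooth function $g$, put
$$u_n(y)=e^{-\lambda_n(y-M_n)}\,g\Bigl(\frac{y-M_n}{w_n}\Bigr).$$

In the next lemma and its proof, coefficients without subscripts are evaluated at $x=(n+1)/k$.

**Lemma 2.** *Let $\bar xk\le n<n_0$, with $k$ large. Then $0<M_{n+1}-M_n<1$. For an integer $y$ with $M_n<y\le n$, put $z=y-M_n$ and $\xi=z/w_n$. Then*
$$e^\epsilon(\mathcal T_nu_{n+1})(y)=e^{-\lambda_nz}\,e^\Gamma\,\mathbb E\,g(\xi+\eta),\tag{12}$$
*where the number $\Gamma$ and the random variable $\eta$ satisfy the following.*

1. *For all such $y$, we have $\Gamma\le\Delta(\alpha-\xi)+o(\Delta(1+\xi))$ and $|\eta|=o(1+\xi)$.*
2. *If $\xi\le\ln k$, then $\Gamma=\Delta(\alpha-\xi)+o(\Delta(1+\xi))$, and*
$$|\eta|=o(1),\qquad\mathbb E\eta=o(\Delta),\qquad\mathbb E\eta^2=2\Delta+o(\Delta).$$

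*Proof.* Let $\mu=M_{n+1}-M_n$. By the mean value theorem, $\mu=\phi(\tilde x)-h'(\tilde x)/k$ for some $\tilde x\in[n/k,x]$. Equation (11), the slow variation of the coefficients, and $\lambda\kappa=O(1)$ give
$$\mu=\phi+O(\Delta),\qquad\lambda\mu=\lambda\phi-\frac{rh}k+\alpha\Delta+o(\Delta).\tag{13}$$
Since $\Delta=o(\phi)$ and $\phi$ is bounded away from $1$, we have $0<\mu<1$.

Let $p=y/(n+1)$, and let $X$ be a Bernoulli variable with mean $\tilde p=pe^{-\lambda}/(1-p+pe^{-\lambda})$. Substituting $u_{n+1}$ into (1) gives (12), with
$$\Gamma=\epsilon+\lambda\mu+\Lambda(p)-(\lambda-\lambda_n)z,\qquad\eta=\frac{z-\mu+X}w-\xi.$$

We first estimate $\Gamma$. Since $M_{n+1}=(n+1)\theta-h$, we have $p-\theta=(z-\mu-h)/(kx)$. By (8) and concavity,
$$\Lambda(p)=-\epsilon-\lambda\phi-\frac{r(z-\mu-h)}k-\rho,\qquad\rho\ge0.$$
By (7), $\lambda-\lambda_n=(\beta-r+o(\beta))/k$. When these expressions are combined with (13), the terms $rh/k$ and $rz/k$ cancel. Since $1/k=o(\Delta)$, what remains is
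$$\Gamma=\alpha\Delta-(1+o(1))\frac{\beta z}k+o(\Delta)-\rho=\Delta(\alpha-\xi)+o(\Delta(1+\xi))-\rho.$$
If $\xi\le\ln k$, then $|p-\theta|=O(k^{-2/3}\ln k)$. In that case $\rho=O((p-\theta)^2)=o(\Delta)$.

Next, $w_n/w-1=O(\Delta/w)$, so
$$\eta=\frac{X-\phi+O(\Delta(1+\xi))}w,$$
where the error term is not random. This proves both bounds on $|\eta|$.

Finally, $\tilde p=\phi$ when $p=\theta$, and $d\tilde p/dp\le(1-p)^{-2}$. For $\xi\le\ln k$, it follows that $\tilde p=\phi+O(\Delta\ln k)$. Therefore
$$\mathbb E\eta=\frac{O(\Delta\ln k)}w=o(\Delta),\qquad\mathbb E\eta^2=\frac{\sigma^2+O(\Delta\ln k)}{w^2}=2\Delta+o(\Delta).\qquad\square$$

Suppose $\xi\le\ln k$ and the first three derivatives of $g$ are bounded near the range under consideration. Taylor's theorem then gives
$$\mathbb E\,g(\xi+\eta)=g(\xi)+\Delta g''(\xi)+o(\Delta).\tag{14}$$
The effect of one step is thus governed by the sign of
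$$\mathcal Ag=g''+(\alpha-\xi)g.$$

### A.3 Upper Bound

Fix $0<\alpha<\alpha'<a$ and take $\tau=1$. Let $g(\xi)=\mathrm{Ai}(\xi-\alpha')+\gamma$, where $\gamma>0$. On $[\alpha'-a,\infty)$, this function is bounded and at least $\gamma$. Moreover,
$$\mathcal Ag=-(\alpha'-\alpha)\,\mathrm{Ai}(\xi-\alpha')+\gamma(\alpha-\xi).$$
Choose $\gamma$ so small that this is negative on $[0,\alpha+1]$. For $\xi\ge\alpha+1$, it is at most $-\gamma(\xi-\alpha)$. Hence $\mathcal Ag/g\le-c_0(1+\xi)$ on $[0,\infty)$, for some $c_0>0$.

For this $g$, Equation (14) holds for all $\xi\ge0$. Indeed, if $\xi>\ln k$, then $\xi+\eta\ge\xi/2$. Both $g(\xi)$ and $g(\xi+\eta)$ are then $\gamma+o(1/k)$, while $g''(\xi)=o(1)$.

Using $1+t\le e^t$ and Lemma 2, we obtain for large $k$
$$e^\Gamma\,\mathbb Eg(\xi+\eta)\le g(\xi)\exp\Bigl(\Delta\Bigl[\frac{\mathcal Ag(\xi)}{g(\xi)}+o(1+\xi)\Bigr]\Bigr)\le g(\xi).$$
Thus $e^\epsilon\mathcal T_nu_{n+1}\le u_n$ for $M_n<y\le n$.

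We claim that
$$S_n(y)\le u_n(y)/\gamma\qquad\text{for }\bar xk\le n\le n_0\text{ and }y>M_n-1.\tag{15}$$
If $M_n-1<y\le M_n$, the right side is at least $1$. If $y>\min(n,k)$, the left side is $0$.

These two cases cover $n=n_0$. At that point, (9) gives $k(1-f)=O(k^{0.2})$ and $k^{1/3}H=O(k^{1/15})$. The term $k^{1/4}b$ dominates both, so $M_{n_0}>k$.

For $n<n_0$ and $M_n<y\le\min(n,k)$, we have $y>M_{n+1}-1$. Induction and $\psi(s)\le e^\epsilon s$ give
$$S_n(y)\le e^\epsilon(\mathcal T_nu_{n+1})(y)/\gamma\le u_n(y)/\gamma.$$
This proves (15). Summing over $y$, we conclude that for every $N\ge kx_+$,
$$\mathbb EY_n\le M_n+O(1)=kf(n/k)-\alpha H(n/k)k^{1/3}+O(k^{1/4}).\tag{16}$$

### A.4 Lower Bound

Since $S_n^N\ge S_n^\infty$, we may take $N=\infty$. Put $s_*=1/(1+e^\epsilon)$, so that $\psi(s)=e^\epsilon s$ on $[0,s_*]$.

**Initial Mass.** For $n\ge k$, Equation (2) at $y=k$ reads
$$S_n(k)=\psi\Bigl(\Bigl(1-\frac k{n+1}\Bigr)S_{n+1}(k)\Bigr).$$
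If $n+1\ge kx_+$, the inner factor is at least $e^{-\epsilon}$. Starting from any finite terminal condition and passing to the limit, we get $S_n(k)\ge s_*$ on this range.

At most $k^{0.6}+1$ further steps lead down to $n_0$. Each multiplies $\min\{S_n(k),s_*\}$ by at least $1-O(k^{-0.4})$. Hence
$$S_{n_0}(k)\ge\exp(-O(k^{0.2})).\tag{17}$$

**The Profile.** Fix $\alpha>a$ and take $\tau=0$. Let $g(\xi)=\mathrm{Ai}(\xi-a)+\gamma(\xi^2-\xi^3)$. Then
$$\mathcal Ag=(\alpha-a)\,\mathrm{Ai}(\xi-a)+\gamma\bigl[2-6\xi+(\alpha-\xi)(\xi^2-\xi^3)\bigr].$$
The bracket is positive near $0$ and for large $\xi$. On the compact set between these ranges, the Airy term is bounded below by a positive constant. For small $\gamma>0$, we therefore have $\mathcal Ag>0$ on $[0,\infty)$.

Also, $g(0)=0$ and $g'(0)>0$, and $g<0$ beyond some $R$. By Lemma 2 and (14), uniformly on $[0,R]$ and for large $k$,
$$e^\Gamma\,\mathbb Eg(\xi+\eta)=g(\xi)+\Delta\bigl(\mathcal Ag(\xi)+o(1)\bigr)\ge g(\xi).\tag{18}$$

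**Comparison.** Put $v_n(y)=\max\{u_n(y),0\}$ for $y>M_n$, and $v_n(y)=0$ otherwise. These functions are uniformly bounded. Since $g\le0$ just to the left of $0$, we have $v_n(y)\ge u_n(y)$ for all $y>M_n-1$.

The support of $v_n$ lies in $(M_n,M_n+Rw_n]$. For large $k$, this interval is contained in $[1,\min(n,k)]$. To see this, note that $M_n\asymp k$ and $M_n\le kf(n/k)=n\theta(n/k)$. Moreover, $1-\theta\asymp1$, and (10) gives $k(1-f)\asymp w^3\gg w$.

Let $B=\exp(-k^{1/4})$. We claim that $S_n\ge Bv_n$ for $\bar xk\le n\le n_0$. At $n_0$, this follows from (17) and $S_{n_0}(y)\ge S_{n_0}(k)$ for $y\le k$.

For the inductive step, consider $y$ with $v_n(y)>0$. For large $k$ we have $Bv_{n+1}\le s_*$, so $\psi$ acts linearly on its averages. By (12) and (18),
$$S_n(y)\ge\psi\bigl(B(\mathcal T_nv_{n+1})(y)\bigr)=Be^\epsilon(\mathcal T_nv_{n+1})(y)\ge Be^\epsilon(\mathcal T_nu_{n+1})(y)\ge Bv_n(y).$$

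**Conclusion.** Let $n/k$ lie in a compact subset of $[\bar x,x_+)$, so that $\lambda_n=O(1)$. Choose the integer $y$ with $1\le y-M_n<2$. Since $g'(0)>0$, we have $v_n(y)=\Omega(k^{-1/3})$. Hence $S_n(y)\ge\exp(-2k^{1/4})$.

Lemma 1 now gives $\nu_n\ge y-O(k^{1/4})$ and $\mathbb EY_n=\nu_n+O(1)$. Therefore
$$\mathbb EY_n\ge kf(n/k)-\alpha H(n/k)k^{1/3}-O(k^{1/4}).\tag{19}$$
Equation (16) holds for every $\alpha\in(0,a)$, and (19) holds for every $\alpha>a$. Since $\bar x$ was arbitrary, Theorem 2 follows. □
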